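\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\col}{\operatorname{col}}

\title{\bf A Short Proof of Asymptotic Incentive Optimality for a Robust
Linear-Quadratic Stackelberg Mean Field Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad We give a short, self-contained proof of the
theorem of Xiang and Shi that their mean field strategy is an $\epsilon$-robust
incentive strategy for a linear-quadratic game with one leader, $N$ followers
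and an unknown disturbance. The hypotheses are theirs: bounded deterministic
coefficients, the usual sign conditions on the weights, an attenuation level
above the critical one, and a bounded solution of their
consistency-condition (CC) incentive system. One two-sided bound on the leader's
cost yields the solvability of the Riccati equation, the exact minimax value for
every $N$, and the error of the mean field strategy. One orthogonality relation
yields the approximate Nash property of the followers. The argument also lowers
both errors from $O(1/\sqrt N)$ to $O(1/N)$. An explicit example shows that
this order is exact for the leader.

\vspace{2mm}
\noindent{\bf Keywords:}\quad Incentive Stackelberg game, mean field game,
$H_\infty$ constraint, Riccati equation, completion of squares

\vspace{2mm}
\noindent{\bf Mathematics Subject Classification:}\quad 91A65, 91A16, 93E20

\section{Introduction}

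In a Stackelberg game \cite{St34}, one player commits to a strategy and the
others respond to it. Stochastic linear-quadratic (LQ) versions were treated by
Bagchi and Ba\c{s}ar \cite{BB81} and by Yong \cite{Y02}. A leader whose action
may depend on the followers' actions can sometimes make them choose exactly what
the leader would have chosen for them. Such a rule is called an incentive. Ho
et al.\ \cite{HLO82} developed this idea in control theory, and Zheng and
Ba\c{s}ar \cite{ZB82} studied affine incentives.

For large populations, the mean field games of Huang et al.\ \cite{HMC06} and
Lasry and Lions \cite{LL07} supply approximate equilibria. Sanjari et al.\
\cite{SBB25} examined incentive design with many followers. Model uncertainty is
commonly described by a maximizing opponent, as in the book of Ba\c{s}ar and
Bernhard \cite{BB95}, and Mukaidani et al.\ \cite{M22} combined it with
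incentives in a large population.

Xiang and Shi \cite{XS} considered a leader who faces a drift disturbance and is
affected by the averages of the states and controls. Their main result
\cite[Theorem 5.3]{XS} states that an explicit mean field strategy is an
$\epsilon$-robust incentive strategy, with errors $O(1/\sqrt N)$
\cite[Theorems 5.1 and 5.2]{XS}. It assumes (A1)--(A4) below, an attenuation
level $\gamma>\hat\gamma$, and a solution of the CC-incentive system. Their
proof, the only one known to us, represents the leader's cost through three
forward-backward systems. It then uses the bounded real lemma, the theory of
closed-loop saddle points, a minimax theorem, the decoupling of two Hamiltonian
systems and five approximation lemmas.

We prove the theorem under the same hypotheses and for the same strategies
(Theorem \ref{thm:main}). Our only tools are It\^o's formula, the basic estimate
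for linear stochastic differential equations (SDEs), and continuation of
solutions of ordinary differential equations. The simplification comes from
three observations.

\begin{itemize}
\item For every $N$, the leader's problem is exactly a $2n$-dimensional game
with an additive noise of variance $O(1/N)$. A two-sided cost bound
(Lemma \ref{lem:bound}) and one completion of squares solve this game, including
its Riccati equation.

\item The CC-incentive system is linear in disguise. It says that a follower's
limiting trajectory is orthogonal to all of that follower's variations
(Theorem \ref{thm:orth}).

\item The approximation step needs one lemma, common to the leader and the
followers (Lemma \ref{lem:approx}). Both cost errors are quadratic in the error
of that lemma, so they are $O(1/N)$. No a priori bound on a deviating control is
needed.
\end{itemize}

Several ingredients are known. The model, the strategies and the block Riccati
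equation come from \cite{XS}. So does the substitution that linearizes the
CC-incentive system, which is made in a special case in
\cite[Example 6.1]{XS}. Identity \eqref{gain} is the easy half of the bounded
real lemma; see \cite{PUS00} and \cite[Proposition 3.3]{XS}. Sun
\cite[Theorems 4.3 and 4.4]{S21} solved the Riccati equation of a general
uniformly convex-concave game by trapping its solution between those of two
indefinite control problems. Proposition \ref{prop:P} is a special case of that
result. We keep the idea of trapping, but obtain the bounds directly, without
indefinite LQ theory. Expanding a player's cost around the candidate equilibrium
is also standard; see Cong et al.\ \cite{CSW25}, where the quadratic term is
dropped. Keeping it amounts to the usual gradient bound for strongly convex
functions \cite{P63}. Huang and Yang \cite{HY21} obtained the Nash rate $O(1/N)$
for LQ games without a leader, by rescaling high-dimensional Riccati equations.

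Section 2 describes the game. Sections 3 and 4 treat the leader and the
followers, and Section 5 proves the main theorem. Section 6 contains an example
and Section 7 some closing comments.

\section{Preliminaries}

Fix $T>0$ and independent scalar Brownian motions $W_0,W_1,\dots$. With $N$
followers, a control is \emph{admissible} if it is square integrable and
progressively measurable for the augmented filtration of $W_0,\dots,W_N$. A
superscript $(N)$ denotes the average over $1\le i\le N$. In particular
$W^{(N)}$ is independent of $W_0$ and has quadratic variation $t/N$. We write
$|z|_M^2=\langle Mz,z\rangle$, and $M\gg0$ means $M\ge\delta I$ for a constant
$\delta>0$. On the time interval under consideration,
\[
\|f\|^2=\EE\int|f|^2ds,\qquad \|f\|_M^2=\EE\int|f|_M^2ds,\qquad
\|f\|_*^2=\EE\sup_s|f(s)|^2 .
\]
Constants $c$ may depend on the fixed data. They never depend on $N$, on $i$, on
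the controls, or on a variable initial pair $(t,z)$.

We use the following standard fact \cite[Chapter 1]{YZ99}. If $a,b,\ell$ are
bounded and deterministic and $f,g$ are admissible, then
$dZ=(aZ+f)ds+(bZ+g)dW_0+\ell\,dW^{(N)}$, $Z(t)=z$, has a unique solution on
$[t,T]$, and
\begin{equation}\label{sde}
\|Z\|_*\le c\big(|z|+\|f\|+\|g\|+N^{-1/2}\|\ell\|\big).
\end{equation}
All state processes below have finite $\|\cdot\|_*$, so the stochastic integrals
arising from It\^o's formula have mean zero.

The states $x_0$ of the leader and $x_1,\dots,x_N$ of the followers take values
in $\RR^n$ and obey
\begin{align}
dx_0&=\big[Ax_0+Bu_0^{(N)}+Fx^{(N)}+Hu_1^{(N)}+Ev\big]dt
      +\big[Cx_0+Du_0^{(N)}+Ox^{(N)}\big]dW_0,\label{x0}\\
dx_i&=\big[\tilde Ax_i+\tilde Bu_{1i}+\tilde Fx^{(N)}+\tilde Hu_{0i}\big]dt
      +\sigma\,dW_i,\label{xi}
\end{align}
with $x_0(0)=\xi$ and $x_i(0)=x$. Follower $i$ chooses $u_{1i}\in\RR^{m_F}$, the
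leader applies $u_{0i}\in\RR^{m_L}$ to that follower, and $v\in\RR^{n_v}$ is the
disturbance. For an attenuation level $\gamma>0$, the costs are
\begin{align}
\cJ_0&=\|x_0-\Gamma_1x^{(N)}\|_Q^2+\|u_0^{(N)}\|_{R_0}^2+\|u_1^{(N)}\|_{R_1}^2
 -\gamma^2\|v\|_{R_2}^2+\EE|x_0(T)-\Gamma_2x^{(N)}(T)|_G^2,\label{J0}\\
\cJ_i&=\|x_i-\tilde\Gamma_1x^{(N)}\|_{\tilde Q}^2+\|u_{0i}\|_{\tilde R_0}^2
 +\|u_{1i}\|_{\tilde R_1}^2+\EE|x_i(T)-\tilde\Gamma_2x^{(N)}(T)|_{\tilde G}^2.
 \label{Ji}
\end{align}
The assumptions are these.
\begin{itemize}
\item[\bf(A1)] The coefficients in \eqref{x0}--\eqref{xi} are bounded measurable
deterministic functions of time.
\item[\bf(A2)] So are the matrices in \eqref{J0}--\eqref{Ji}. The terminal ones
are constant, and the weights (the subscripts of the norms) are symmetric.
\item[\bf(A3)] $Q,G\ge0$ and $R_0,R_1,R_2\gg0$.
\item[\bf(A4)] $\tilde Q,\tilde G\ge0$ and $\tilde R_0,\tilde R_1\gg0$.
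\end{itemize}
The critical level $\hat\gamma$ is the infimum of those $\gamma'>0$ for which
\begin{equation}\label{K}
\dot K+KA+A^\top K+C^\top KC+Q+\gamma^{-2}KER_2^{-1}E^\top K=0,\qquad K(T)=G,
\end{equation}
has a solution on $[0,T]$ for every $\gamma\ge\gamma'$. Such a solution is
symmetric, by uniqueness.

An incentive rule determines the leader's controls from the followers' controls.
The rule used here is given by \eqref{inc} and \eqref{Y}. Once it is announced,
$\cJ_i$ is a function of $u_1=(u_{11},\dots,u_{1N})$. The following notions are
those of \cite[Definitions 2.1--2.3]{XS}.

\begin{definition}
An admissible triple $(\hat u_0,\hat u_1,\hat v)$ is \emph{$\epsilon_0$-leader
robust team-optimal} if
\[
\Big|\cJ_0(\hat u_0,\hat u_1,\hat v)-\inf_{u_0,u_1}\sup_v\cJ_0(u_0,u_1,v)\Big|
=O(\epsilon_0),
\]
where the infimum and supremum run over all admissible controls.
\end{definition}

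\begin{definition}
An admissible profile $\check u_1$ is an \emph{$\hat\epsilon$-followers' Nash
equilibrium}, where $\hat\epsilon=\hat\epsilon(N)\to0$, if no follower $i$ can
lower $\cJ_i$ by more than $\hat\epsilon$ by switching to another admissible
control. The incentive rule and the processes $\check u_{1j}$, $j\ne i$, are
kept fixed.
\end{definition}

\begin{definition}\label{def:inc}
Let $\epsilon=(\epsilon_0,\hat\epsilon)$. An $\epsilon_0$-leader robust
team-optimal triple $(\hat u_0,\hat u_1,\hat v)$ is an \emph{$\epsilon$-robust
incentive strategy} if there is an $\hat\epsilon$-followers' Nash equilibrium
$\check u_1$ such that $\hat u_1^{(N)}$ and $\check u_1^{(N)}$ have the same
limit in $\|\cdot\|$ as $N\to\infty$.
\end{definition}

\section{The leader's team-optimal problem}

Put $X=\col[x_0,x^{(N)}]$, $U=\col[u_0^{(N)},u_1^{(N)}]$ and
$\bar\xi=\col[\xi,x]$. Averaging \eqref{xi} gives, with no approximation,
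\begin{gather}
dX=(\bar AX+\bar BU+\bar Ev)dt+(\bar CX+\bar DU)dW_0+\bar\sigma\,dW^{(N)},
\qquad X(0)=\bar\xi,\label{X}\\
\cJ_0(U,v)=[X]^2+\|U\|_{\bar R}^2-\gamma^2\|v\|_{R_2}^2,\qquad
[X]^2:=\|X\|_{\bar Q}^2+\EE|X(T)|_{\bar G}^2.\label{JX}
\end{gather}
Here $\bar E=\col[E,0]$, $\bar\sigma=\col[0,\sigma]$,
$\bar R=\operatorname{diag}(R_0,R_1)$, and
\begin{gather*}
\bar A=\begin{pmatrix}A&F\\0&\tilde A+\tilde F\end{pmatrix},\quad
\bar B=\begin{pmatrix}B&H\\ \tilde H&\tilde B\end{pmatrix},\quad
\bar C=\begin{pmatrix}C&O\\0&0\end{pmatrix},\quad
\bar D=\begin{pmatrix}D&0\\0&0\end{pmatrix},\\
\bar Q=(I,-\Gamma_1)^\top Q\,(I,-\Gamma_1),\qquad
\bar G=(I,-\Gamma_2)^\top G\,(I,-\Gamma_2).
\end{gather*}
Under (A3), $[\,\cdot\,]$ is a seminorm. Every admissible $U$ is the average of
a profile with equal components, so the leader may minimize over $U$.

Let $J(t,z;U,v)$ be the cost \eqref{JX} on $[t,T]$ when \eqref{X} starts from
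$X(t)=z\in\RR^{2n}$ and the term $\bar\sigma\,dW^{(N)}$ is deleted. The limiting
cost of \cite{XS} is $J(0,\bar\xi;U,v)$.

\begin{lemma}\label{lem:bound}
Assume {\rm(A1)--(A3)} and $\gamma>\hat\gamma$. For all $t,z$ and all admissible
$U,v$,
\begin{equation}\label{bound}
-\gamma^2\|v\|_{R_2}^2\le J(t,z;U,v)\le c\big(|z|^2+\|U\|^2\big).
\end{equation}
\end{lemma}

\begin{proof}
The lower bound is clear from \eqref{JX}. Since $\gamma>\hat\gamma$, equation
\eqref{K} has a solution $K$ at some level $\gamma'\in(0,\gamma)$. By linearity
$X=X'+\col[y,0]$, where $X'$ is the state for $v=0$ and
\[
dy=(Ay+Ev)ds+Cy\,dW_0,\qquad y(t)=0.
\]
Let $r=\|v\|_{R_2}$. It\^o's formula for $|y|_K^2$ gives
\begin{equation}\label{gain}
\|y\|_Q^2+\EE|y(T)|_G^2
=\gamma'^2r^2-\gamma'^2\big\|v-\gamma'^{-2}R_2^{-1}E^\top Ky\big\|_{R_2}^2
\le\gamma'^2r^2 .
\end{equation}
Thus $[X]\le[X']+\gamma'r$, and maximizing over $r$ yields
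\[
[X]^2-\gamma^2r^2\le([X']+\gamma'r)^2-\gamma^2r^2
\le\frac{\gamma^2}{\gamma^2-\gamma'^2}\,[X']^2 .
\]
Finally $[X']\le c(|z|+\|U\|)$ by \eqref{sde}.
\end{proof}

For a symmetric $2n\times2n$ matrix $P$ with
$R_P:=\bar R+\bar D^\top P\bar D>0$, define the gains
\[
S=\col[S_0,S_1]=-R_P^{-1}(\bar B^\top P+\bar D^\top P\bar C),\qquad
S_2=\gamma^{-2}R_2^{-1}\bar E^\top P,
\]
where $S_0$ has $m_L$ rows and $S_1$ has $m_F$ rows. The leader's Riccati
equation is
\begin{equation}\label{P}
\dot P+P\bar A+\bar A^\top P+\bar C^\top P\bar C+\bar Q
-S^\top R_PS+\gamma^2S_2^\top R_2S_2=0,\qquad P(T)=\bar G.
\end{equation}
Suppose $P$ solves it on $[t,T]$ with $R_P\gg0$. In the absence of additive
noise, the drift of $|X|_P^2$ plus the running cost is
\[
|SX|_{R_P}^2-2\langle R_PSX,U\rangle+|U|_{R_P}^2
-\gamma^2\big(|S_2X|_{R_2}^2-2\langle R_2S_2X,v\rangle+|v|_{R_2}^2\big).
\]
It\^o's formula therefore gives
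\begin{equation}\label{square}
J(t,z;U,v)=|z|_{P(t)}^2+\|U-SX\|_{R_P}^2-\gamma^2\|v-S_2X\|_{R_2}^2 .
\end{equation}

\begin{proposition}\label{prop:P}
Assume {\rm(A1)--(A3)} and $\gamma>\hat\gamma$. Then \eqref{P} has a unique
solution $P\ge0$ on $[0,T]$.
\end{proposition}

\begin{proof}
For small $\delta>0$ we have $R_P\gg0$ uniformly on the open set of symmetric
matrices $P>-\delta I$. On this set the equation is locally Lipschitz in $P$,
uniformly in time, so it has a unique maximal solution backward from $T$. Let
$t$ lie in its interval of existence. Apply \eqref{square} and \eqref{bound}
twice:
\begin{align*}
U=SX,\ v=0&\quad\text{gives}\quad |z|_{P(t)}^2\ge J(t,z;U,0)\ge0,\\
U=0,\ v=S_2X&\quad\text{gives}\quad |z|_{P(t)}^2\le J(t,z;0,v)\le c|z|^2 .
\end{align*}
So $P$ stays in the compact subset $\{0\le P\le cI\}$ and extends to $[0,T]$.
\end{proof}

From now on $S$ and $S_2$ are the bounded gains of this solution. Set
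$A_*=\bar A+\bar BS+\bar ES_2$ and $C_*=\bar C+\bar DS$. The limiting trajectory
$X^*=\col[x_0^*,m^*]$ and its controls are defined by
\begin{equation}\label{Xstar}
dX^*=A_*X^*dt+C_*X^*dW_0,\quad X^*(0)=\bar\xi,\qquad
U^*=SX^*,\quad v^*=S_2X^*.
\end{equation}
Let $X^\circ$ solve the same equation with $\bar\sigma\,dW^{(N)}$ added, and put
$U^\circ=SX^\circ$, $v^\circ=S_2X^\circ$. Applying \eqref{sde} to $X^\circ-X^*$,
we get
\begin{equation}\label{circ}
\|U^\circ-U^*\|+\|v^\circ-v^*\|\le cN^{-1/2}.
\end{equation}

\begin{theorem}\label{thm:value}
Assume {\rm(A1)--(A3)} and $\gamma>\hat\gamma$, and let
$V_N=|\bar\xi|_{P(0)}^2+\frac1N\int_0^T|\bar\sigma|_P^2\,dt$. For all admissible
$U,v$,
\begin{equation}\label{sandwich}
-c\|v-v^\circ\|^2\le\cJ_0(U,v)-V_N\le c\|U-U^\circ\|^2 .
\end{equation}
In particular, $(U^\circ,v^\circ)$ is a saddle point and
$\inf_U\sup_v\cJ_0=V_N$.
\end{theorem}

\begin{proof}
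The additive noise in \eqref{X} adds only $|\bar\sigma|_P^2/N$ to the drift of
$|X|_P^2$. Hence \eqref{square} becomes
\begin{equation}\label{squareN}
\cJ_0(U,v)=V_N+\|U-SX\|_{R_P}^2-\gamma^2\|v-S_2X\|_{R_2}^2 .
\end{equation}
The two squares do not change if $(X^\circ,U^\circ,v^\circ)$ is subtracted from
$(X,U,v)$. The difference solves the state equation from $0$, without additive
noise. So \eqref{square} gives
\[
\cJ_0(U,v)-V_N=J(0,0;U-U^\circ,v-v^\circ),
\]
and \eqref{sandwich} follows from \eqref{bound}. It implies
$\cJ_0(U^\circ,v)\le V_N\le\cJ_0(U,v^\circ)$ for all $U,v$.
\end{proof}

Taking $\sigma=0$ shows that $(U^*,v^*)$ is a saddle point of the limiting
problem, with value $|\bar\xi|_{P(0)}^2$.

\begin{remark}
Lemma \ref{lem:bound} has a converse, which recovers \cite[Theorem 3.1]{XS} and
is not used later: under (A1)--(A3), if $\sup_vJ(0,z;0,v)<\infty$ for all $z$,
then $\gamma>\hat\gamma$.

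To see this, let $K$ be the maximal solution of \eqref{K} at level $\gamma$, and
let $t$ lie in its interval. For $U=0$ and $X=\col[y,0]$, the cost on $[t,T]$ is
$\EE|y(t)|_{K(t)}^2-\gamma^2\|v-\gamma^{-2}R_2^{-1}E^\top Ky\|_{R_2}^2$. The
choice $v=0$ shows that $K(t)\ge0$. Now start at time $0$ with $y(0)$ a basis
vector. As in \cite{XS}, use $v=0$ before $t$, and afterwards use the feedback
that annihilates the square. Summing over the basis gives
$\operatorname{tr}\big(K(t)\,\EE[\Upsilon(t)\Upsilon(t)^\top]\big)\le c$, where
$d\Upsilon=A\Upsilon\,dt+C\Upsilon\,dW_0$ and $\Upsilon(0)=I$. Since $\Upsilon$
is invertible, the continuous function $\EE[\Upsilon\Upsilon^\top]$ is uniformly
positive definite. So $K$ is bounded and exists on $[0,T]$. The same holds at
all larger levels, because $J$ decreases in $\gamma$, and at slightly smaller
levels, by continuous dependence. Hence $\gamma>\hat\gamma$.
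\end{remark}

\section{The followers' limiting problem}

The leader announces the affine incentive
\begin{equation}\label{inc}
u_{0i}=S_0Y+L(u_{1i}-S_1Y).
\end{equation}
The signal $Y=\col[y_0,m]$ stands for the leader's state and the mean field. It
equals $X^*$ in the limiting problem, and Section 5 specifies it for finite $N$.
The incentive matrix $L(\cdot)$ is deterministic and bounded. Boundedness is
exactly what makes \eqref{inc} send admissible controls to admissible controls,
and it is used in \cite{XS} as well.

Put $B_L=\tilde B+\tilde HL$ and $R_L=\tilde R_1+L^\top\tilde R_0L$. Under
\eqref{inc}, equation \eqref{xi} reads
\begin{equation}\label{xiL}
dx_i=\big[\tilde Ax_i+\tilde Fx^{(N)}+(\tilde HS_0+\tilde BS_1)Y
+B_L(u_{1i}-S_1Y)\big]dt+\sigma\,dW_i .
\end{equation}
Under (A4), $\cJ_i$ is then a nonnegative quadratic form in the quadruple
$\omega=(x_i,u_{1i},x^{(N)},Y)$. Write $q(\omega,\omega')$ for its symmetric
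bilinear form, and $|\omega|_q=q(\omega,\omega)^{1/2}$. For any quadruple of
processes, whether or not it solves \eqref{xiL}, formula \eqref{Ji} gives
\begin{equation}\label{q}
c^{-1}\|u_{1i}\|\le|\omega|_q
\le c\big(\|x_i\|_*+\|u_{1i}\|+\|x^{(N)}\|_*+\|Y\|_*\big).
\end{equation}

The \emph{CC-incentive system} of \cite[Theorem 4.3]{XS} has as unknowns $L$ and
an $n\times2n$ matrix function $\Lambda=(\Theta,\Delta)$. With
$M:=-R_L^{-1}\big[L^\top\tilde R_0(S_0-LS_1)+B_L^\top\Lambda\big]$, its block
form is
\begin{equation}\label{CC}
\left\{\begin{aligned}
&\dot\Lambda+\Lambda\big(\bar A+\bar ES_2+\bar B\col[S_0+L(M-S_1),M]\big)
 +\tilde A^\top\Lambda+\big(0,\tilde Q(I-\tilde\Gamma_1)\big)=0,\\
&\Lambda(T)=\big(0,\tilde G(I-\tilde\Gamma_2)\big),\qquad M=S_1 .
\end{aligned}\right.
\end{equation}
Insert $M=S_1$ in the differential equation, and multiply $M=S_1$ by $R_L$. This
shows that \eqref{CC} is equivalent to
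\begin{gather}
\dot\Lambda+\Lambda A_*+\tilde A^\top\Lambda
+\big(0,\tilde Q(I-\tilde\Gamma_1)\big)=0,\qquad
\Lambda(T)=\big(0,\tilde G(I-\tilde\Gamma_2)\big),\label{Lam}\\
B_L^\top\Lambda+L^\top\tilde R_0S_0+\tilde R_1S_1=0.\label{match}
\end{gather}

A follower must also correct for its own noise. Let $\Sigma\ge0$ solve the
classical regulator equation
\begin{equation}\label{Sig}
\dot\Sigma+\Sigma\tilde A+\tilde A^\top\Sigma-\Sigma B_L\kappa+\tilde Q=0,
\qquad\Sigma(T)=\tilde G,\qquad\kappa:=R_L^{-1}B_L^\top\Sigma .
\end{equation}
It exists on $[0,T]$ by the proof of Proposition \ref{prop:P} with no diffusion
and no disturbance, a case in which \eqref{bound} is immediate. Let
$dy_i=(\tilde A-B_L\kappa)y_i\,dt+\sigma\,dW_i$ with $y_i(0)=0$, and define
\[
x_i^*=m^*+y_i,\qquad u_{1i}^*=S_1X^*-\kappa y_i,\qquad
\omega^*=(x_i^*,u_{1i}^*,m^*,X^*).
\]
The second block of \eqref{Xstar} is
$\dot m^*=(\tilde A+\tilde F)m^*+(\tilde HS_0+\tilde BS_1)X^*$. Hence $\omega^*$
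satisfies \eqref{xiL}. The corresponding incentive is
$u_{0i}^*=S_0X^*-L\kappa y_i$.

\begin{theorem}\label{thm:orth}
Assume {\rm(A1)--(A4)} and $\gamma>\hat\gamma$, and let $(\Lambda,L)$ be a
bounded solution of \eqref{CC}. For an admissible $h$, let
$\dot\chi=\tilde A\chi+B_Lh$ with $\chi(0)=0$, and put $\tau_h=(\chi,h,0,0)$.
Then $q(\omega^*,\tau_h)=0$.
\end{theorem}

\begin{proof}
Let $p=\Lambda X^*+\Sigma y_i$. By \eqref{Lam} and \eqref{Sig},
\[
dp=-\big[\tilde A^\top p+\tilde Q(x_i^*-\tilde\Gamma_1m^*)\big]dt
+\Lambda C_*X^*dW_0+\Sigma\sigma\,dW_i,\qquad
p(T)=\tilde G\big(x_i^*(T)-\tilde\Gamma_2m^*(T)\big).
\]
The definition of $q$ and It\^o's formula for $\langle p,\chi\rangle$ give
\begin{align*}
q(\omega^*,\tau_h)
&=\EE\int_0^T\Big[\big\langle\tilde Q(x_i^*-\tilde\Gamma_1m^*),\chi\big\rangle
 +\big\langle L^\top\tilde R_0u_{0i}^*+\tilde R_1u_{1i}^*,h\big\rangle\Big]dt
 +\EE\langle p(T),\chi(T)\rangle\\
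&=\EE\int_0^T\big\langle B_L^\top p+L^\top\tilde R_0u_{0i}^*
 +\tilde R_1u_{1i}^*,\,h\big\rangle dt .
\end{align*}
The vector paired with $h$ is
$(B_L^\top\Lambda+L^\top\tilde R_0S_0+\tilde R_1S_1)X^*
+(B_L^\top\Sigma-R_L\kappa)y_i$. It vanishes by \eqref{match} and the definition
of $\kappa$.
\end{proof}

\begin{remark}
The following dictionary serves only for comparison with \cite{XS}. In their
notation, $S_0=(\Theta_{11}^*,\Theta_{12}^*)$,
$S_1=(\Theta_{21}^*,\Theta_{22}^*)$ and $S_0-LS_1=(\zeta,\eta)$. The matrix that
multiplies $\Lambda$ on the right in \eqref{CC} is
\[
\begin{pmatrix}\hat A_2+\hat H_2\Theta&\hat B_2+\hat H_2\Delta\\
\hat B_1+\hat H_1\Theta&\hat A_1+\hat H_1\Delta\end{pmatrix}.
\]
So the two block columns of the differential equation are their equations for
$\Theta$ and $\Delta$, and $M=S_1$ is their pair of constraints. Their feedback
for a follower is written with two more functions, $\Psi=\Theta$ and
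$\Phi=\Delta-\Sigma$ \cite[Remark 4.2]{XS}. It equals $MY-\kappa(x_i-m)$, which
is the feedback \eqref{nash} below.
\end{remark}

\section{Asymptotic optimality}

For finite $N$, let the signal $Y=\col[y_0,m]$ start from $\bar\xi$ and solve
\begin{equation}\label{Y}
dY=(A_*Y+\alpha\rho)dt+(C_*Y+\beta\rho)dW_0,\qquad
\rho=\col\big[x^{(N)}-m,\;u_1^{(N)}-S_1Y\big].
\end{equation}
Here $\alpha,\beta$ are any bounded deterministic matrix functions that do not
depend on $N$. This freedom costs nothing in the proofs, and it covers three
cases at once. Put
\[
\alpha_0=\begin{pmatrix}F&H+BL\\0&0\end{pmatrix},\qquad
\beta_0=\begin{pmatrix}O&DL\\0&0\end{pmatrix}.
\]
The choice $(\alpha,\beta)=(\alpha_0,0)$ gives the system written for the team
strategy in \cite[Section 5.1]{XS}. The choice $(0,0)$ gives $Y=X^*$, as used
for the followers in \cite[Section 5.2]{XS}. With $(\alpha_0,\beta_0)$, the
process $y_0$ is the true state \eqref{x0} under \eqref{inc} and $v=S_2Y$.

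The mean field team strategy and the followers' profile of \cite{XS} are
\begin{gather}
\hat u_{0i}=S_0\hat Y,\qquad\hat u_{1i}=S_1\hat Y,\qquad\hat v=S_2\hat Y,
\label{team}\\
\check u_{1i}=S_1\check Y-\kappa(\check x_i-\check m).\label{nash}
\end{gather}
Hats and checks mark the corresponding solutions of the linear system
\eqref{xiL}, \eqref{Y}. Both are of the form
\begin{equation}\label{k}
u_{1i}=S_1Y-k(x_i-m),\qquad u_{0i}\text{ given by \eqref{inc}},\qquad v=S_2Y,
\end{equation}
with $k=0$ and $k=\kappa$ respectively. For $k=0$ the matrix $L$ plays no role.

\subsection{Robust team optimality for the leader}

\begin{lemma}\label{lem:approx}
Assume {\rm(A1)--(A3)} and $\gamma>\hat\gamma$, and let $L,k$ be bounded and
deterministic. Under \eqref{k},
\[
\|Y-X^*\|_*+\|x^{(N)}-m^*\|_*+\|U-U^*\|+\|v-v^*\|\le cN^{-1/2}.
\]
\end{lemma}

\begin{proof}
Averaging \eqref{k} gives $U=SY-\col[Lk,k](x^{(N)}-m)$. So \eqref{Y} and the
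average of \eqref{xiL} form a closed linear SDE for $(Y,x^{(N)})$. Its
coefficients are bounded and independent of $N$, and its only inhomogeneous term
is $\sigma\,dW^{(N)}$. With that term deleted, its solution is $(X^*,m^*)$, for
which $\rho=0$. Estimate \eqref{sde} for the difference bounds the first two
norms. The formulas for $U$ and $v$ then bound the other two.
\end{proof}

\begin{theorem}\label{thm:leader}
Under the hypotheses of Lemma \ref{lem:approx}, the controls \eqref{k}, and in
particular \eqref{team}, satisfy
\[
\Big|\cJ_0(U,v)-\inf_{U'}\sup_{v'}\cJ_0(U',v')\Big|\le\frac cN .
\]
\end{theorem}

\begin{proof}
Lemma \ref{lem:approx} and \eqref{circ} give
$\|U-U^\circ\|+\|v-v^\circ\|\le cN^{-1/2}$. Now apply Theorem \ref{thm:value}.
\end{proof}

\subsection{Approximate Nash equilibrium for the followers}

\begin{theorem}\label{thm:nash}
Assume {\rm(A1)--(A4)} and $\gamma>\hat\gamma$, and let $(\Lambda,L)$ be a
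bounded solution of \eqref{CC}. Under the incentive \eqref{inc}, no follower can
gain more than $c/N$ by an admissible deviation from \eqref{nash}.
\end{theorem}

\begin{proof}
Fix $i$ and let
$\check\omega=(\check x_i,\check u_{1i},\check x^{(N)},\check Y)$. The processes
$\check x_i$ and $x_i^*$ solve \eqref{xiL} with the same feedback, the same
noise and the same initial value. Their inputs are $(\check x^{(N)},\check Y)$
and $(m^*,X^*)$. So Lemma \ref{lem:approx} and \eqref{sde} give
$\|\check x_i-x_i^*\|_*+\|\check u_{1i}-u_{1i}^*\|\le cN^{-1/2}$. By \eqref{q},
\begin{equation}\label{e1}
|\check\omega-\omega^*|_q\le cN^{-1/2},\qquad|\omega^*|_q\le c .
\end{equation}

Suppose follower $i$ switches to $\check u_{1i}+h$, and let
$\theta=(\delta x_i,h,\delta x^{(N)},\delta Y)$ be the resulting change in
$\check\omega$. By \eqref{Y} and the average of \eqref{xiL}, the pair
$(\delta x^{(N)},\delta Y)$ solves a linear SDE from $0$ whose only input is
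$\delta u_1^{(N)}=h/N$. Moreover $\delta x_i-\chi$ starts from $0$, and
\[
\frac{d}{dt}(\delta x_i-\chi)=\tilde A(\delta x_i-\chi)
+\tilde F\,\delta x^{(N)}+\tilde H(S_0-LS_1)\,\delta Y .
\]
Hence \eqref{sde} and both sides of \eqref{q} give
\begin{equation}\label{e2}
|\theta-\tau_h|_q\le cN^{-1}\|h\|\le cN^{-1}|\theta|_q .
\end{equation}

By Theorem \ref{thm:orth}, \eqref{e1}, \eqref{e2} and the Cauchy--Schwarz
inequality, there is a constant $c_1$ such that
\[
q(\check\omega,\theta)=q(\check\omega-\omega^*,\theta)+q(\omega^*,\theta-\tau_h)
\ge-c_1N^{-1/2}|\theta|_q .
\]
The change in $\cJ_i$ is therefore
\[
|\check\omega+\theta|_q^2-|\check\omega|_q^2
\ge|\theta|_q^2-2c_1N^{-1/2}|\theta|_q\ge-\frac{c_1^2}{N}.\qedhere
\]
\end{proof}

We arrive at \cite[Theorem 5.3]{XS}, with the improved rate.

\begin{theorem}\label{thm:main}
Assume {\rm(A1)--(A4)} and $\gamma>\hat\gamma$, and suppose that the
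CC-incentive system \eqref{CC} has a bounded solution. Then \eqref{team} is an
$\epsilon$-robust incentive strategy with $\epsilon_0=1/N$ and
$\hat\epsilon=c/N$. The associated equilibrium of the followers is \eqref{nash}.
This holds for every choice of $(\alpha,\beta)$ in \eqref{Y}, and the choices
for \eqref{team} and \eqref{nash} may differ.
\end{theorem}

\begin{proof}
Theorem \ref{thm:leader} gives robust team optimality, and Theorem
\ref{thm:nash} gives the Nash property. By Lemma \ref{lem:approx} with $k=0$ and
$k=\kappa$, both $\hat u_1^{(N)}$ and $\check u_1^{(N)}$ converge to $S_1X^*$.
These are the requirements of Definition \ref{def:inc}.
\end{proof}

\begin{remark}
Theorem \ref{thm:leader} also applies with $k=\kappa$. So when the followers
play \eqref{nash} and $v=S_2\check Y$, the leader's cost is itself within $c/N$
of the minimax value.
\end{remark}

\section{An explicit example}

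The linear form of \eqref{CC} makes the last hypothesis of Theorem
\ref{thm:main} easy to test. Equation \eqref{Lam} does not contain $L$ and has a
unique solution $\Lambda$. Put $\Xi_0=\tilde R_0S_0+\tilde H^\top\Lambda$ and
$\Xi_1=\tilde R_1S_1+\tilde B^\top\Lambda$. Then \eqref{match} reads
$L^\top\Xi_0=-\Xi_1$. As in Douglas's factorization lemma \cite{D66}, a bounded
$L$ exists if and only if, for some $c$,
\[
|\Xi_1(t)z|\le c\,|\Xi_0(t)z|\qquad\text{for a.e. }t\text{ and all }
z\in\RR^{2n}.
\]
Necessity is clear. For sufficiency take $L^\top=-\Xi_1\Xi_0^\dagger$, with the
Moore--Penrose inverse. It solves the equation because $\Xi_1$ vanishes on
$\ker\Xi_0$, and it is bounded because
$|\Xi_1\Xi_0^\dagger w|\le c|\Xi_0\Xi_0^\dagger w|\le c|w|$.

\begin{example}
Take scalar states and controls, $T=1$, and
\[
dx_0=v\,dt,\qquad dx_i=(u_{0i}+u_{1i})dt+dW_i .
\]
Let $Q=\tilde Q=0$ and $\tilde R_1=2$, and let all other matrices in
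\eqref{J0}--\eqref{Ji} equal $1$. Then $K(t)=(1-\gamma^{-2}(1-t))^{-1}$, so
$\hat\gamma=1$. For $\gamma>1$ put $a=2-\gamma^{-2}$ and
$\pi(t)=(1+a(1-t))^{-1}$. Then
\[
P=\pi\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad
S_0=S_1=\gamma^2S_2=\pi\,(1,-1),\qquad\Lambda=0,\qquad L=-2,\qquad
\Sigma=\frac6{7-t}.
\]
With $Y=X^*$, the incentive and the followers' response are
\[
u_{0i}=3\pi(x_0^*-m^*)-2u_{1i},\qquad
\check u_{1i}=\pi(x_0^*-m^*)+\frac{\check x_i-m^*}{7-t}.
\]
Under \eqref{team} we have $X-X^*=\col[0,W^{(N)}]$, so \eqref{squareN} gives
\[
\cJ_0(\hat u_0,\hat u_1,\hat v)-V_N=\frac aN\int_0^1t\,\pi(t)^2dt
=\frac1N\Big(1-\frac{\log(1+a)}a\Big)>0 .
\]
Thus the order $1/N$ in Theorem \ref{thm:leader} cannot be improved in general.
\end{example}

\section{Conclusions}

Under (A1)--(A4), $\gamma>\hat\gamma$ and the existence of a bounded solution of
the CC-incentive system, the incentive theorem of Xiang and Shi follows from the
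bound \eqref{bound}, one completion of squares, one orthogonality relation and
linear SDE estimates. Both errors are $O(1/N)$. The argument uses the additive
form of the followers' noise, which makes the averaged equation \eqref{X}
closed. Individual noise that depends on the state or the control is not covered
here.

\begin{thebibliography}{99}\small

\bibitem{BB81} A. Bagchi, T. Ba\c{s}ar, Stackelberg strategies in
linear-quadratic stochastic differential games, \emph{J. Optim. Theory Appl.},
35 (1981), 443--464.

\bibitem{BB95} T. Ba\c{s}ar, P. Bernhard, \emph{$H^\infty$-Optimal Control and
Related Minimax Design Problems: A Dynamic Game Approach}, 2nd ed.,
Birkh\"auser, 1995.

\bibitem{CSW25} W. Cong, J. Shi, B. Wang, Linear-quadratic mean field games with
common noise: a direct approach, arXiv:2508.07271, 2025.

\bibitem{D66} R. G. Douglas, On majorization, factorization, and range inclusion
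of operators on Hilbert space, \emph{Proc. Amer. Math. Soc.}, 17 (1966),
413--415.

\bibitem{HLO82} Y.-C. Ho, P. B. Luh, G. J. Olsder, A control-theoretic view on
incentives, \emph{Automatica}, 18 (1982), 167--179.

\bibitem{HMC06} M. Huang, R. P. Malham\'e, P. E. Caines, Large population
stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash
certainty equivalence principle, \emph{Commun. Inf. Syst.}, 6 (2006), 221--252.

\bibitem{HY21} M. Huang, X. Yang, Linear quadratic mean field games:
decentralized $O(1/N)$-Nash equilibria, \emph{J. Syst. Sci. Complex.}, 34
(2021); arXiv:2107.09168.

\bibitem{LL07} J.-M. Lasry, P.-L. Lions, Mean field games, \emph{Jpn. J. Math.},
2 (2007), 229--260.

\bibitem{M22} H. Mukaidani, S. Irie, H. Xu, W. Zhuang, Robust incentive
Stackelberg games with a large population for stochastic mean-field systems,
\emph{IEEE Control Syst. Lett.}, 6 (2022).

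\bibitem{PUS00} I. R. Petersen, V. A. Ugrinovskii, A. V. Savkin, \emph{Robust
Control Design Using $H^\infty$ Methods}, Springer, 2000.

\bibitem{P63} B. T. Polyak, Gradient methods for the minimisation of
functionals, \emph{USSR Comput. Math. Math. Phys.}, 3 (1963), 864--878.

\bibitem{SBB25} S. Sanjari, S. Bose, T. Ba\c{s}ar, Incentive designs for
Stackelberg games with a large number of followers and their mean-field limits,
\emph{Dyn. Games Appl.}, 15 (2025).

\bibitem{St34} H. von Stackelberg, \emph{Marktform und Gleichgewicht}, Springer,
1934.

\bibitem{S21} J. Sun, Two-person zero-sum stochastic linear-quadratic
differential games, \emph{SIAM J. Control Optim.}, 59 (2021). Theorem numbers
refer to arXiv:2005.11701.

\bibitem{XS} N. Xiang, J. Shi, Robust incentive Stackelberg mean field
stochastic linear-quadratic differential game with model uncertainty,
arXiv:2507.04585, 2025 (version of March 2026).

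\bibitem{Y02} J. Yong, A leader-follower stochastic linear quadratic
differential game, \emph{SIAM J. Control Optim.}, 41 (2002), 1015--1041.

\bibitem{YZ99} J. Yong, X. Y. Zhou, \emph{Stochastic Controls: Hamiltonian
Systems and HJB Equations}, Springer, 1999.

\end{thebibliography}
\end{document}
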